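# Optimistic Backward Responsibility for Büchi Objectives in a Single Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward responsibility uses Shapley values to measure how much each state of a transition system contributed to an observed failure. Baier, Klatt, Klüppelholz, Korn and Lehmann showed that, for a Büchi objective and a simple lasso-shaped counterexample, the states with positive optimistic responsibility can be found in polynomial time. Their proof classifies the minimal winning coalitions.

This paper gives a short proof that needs no classification. One sweep along the counterexample, remembering two states, decides whether a coalition wins. Counting the executions of the sweep identifies the responsible states. In the same setting it also yields their exact values in polynomial time, where the previous bound was #P. We add short proofs of the hardness results and of the refinement theorem from the same work, and show that optimistic positivity is NP-complete for parity objectives. All systems are finite and given explicitly.

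## 1 Introduction

A counterexample shows that a system violates its specification, but it does not say which decisions along the way mattered. One way to find out is to let a coalition of states reconsider their decisions and to ask whether the violation can then be avoided. The Shapley value [10] turns the answers for all coalitions into one number per state.

Mascle et al. [9] developed this approach for temporal properties, without reference to a particular failure. Baier et al. [3] introduced the backward-looking variant for safety objectives, in which states outside the coalition keep the decision they made in the counterexample. States that the counterexample never visits may be treated optimistically, as allies, or pessimistically, as opponents.

Baier, Klatt, Klüppelholz, Korn and Lehmann [4] extended the theory to reachability, Büchi and parity objectives. Their central algorithmic result, Proposition 4.3 of [4], states that the optimistic positivity problem for Büchi objectives is decidable in polynomial time. The only proof we know is theirs. It establishes four structural properties of minimal winning coalitions by exchange arguments. It then distinguishes the roles that a state can play in such a coalition, and builds and verifies test coalitions for each role.

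**Contribution.** For simple lasso-shaped counterexamples, we provide the following.

- A simpler proof of the Büchi result (Theorem 4.2). It rests on one lemma about reachability, which holds for all coalitions, and uses no result of [4].
- A polynomial-time algorithm for the exact optimistic values under Büchi objectives, obtained by adding a counter to that proof (Corollary 4.6).
- Short proofs of the other complexity bounds of [4] and of its refinement theorem (Sections 4.3 and 5). They also settle the optimistic parity case, which was left open there. The proof of Theorem 4.2 does not depend on them.

**Relation to earlier techniques.** The functions $d$ and $f$ below are minor variants of the functions $\downarrow$ and $\downarrow_F$ of [4], and the picture of a winning loop as one passage through a Büchi state followed by backward jumps comes from there too. The sweep is akin to the low-link computation in Tarjan's algorithm [11]. Computing power indices by counting paths in a decision diagram is a known technique [1, 7]. What we add is that the order of the counterexample gives a diagram of quadratic width. Our hardness proof adapts the usual reduction for induced path problems [5, 6] to a connectivity game in the sense of [2].

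## 2 Preliminaries

**Transition systems.** A *transition system* $\mathcal T=(S,\to,s_{\mathit{init}})$ is a finite, explicitly given directed graph with an initial state, in which every state has a successor. A *run* is an infinite path from $s_{\mathit{init}}$. For $F\subseteq S$, a run fulfils the *reachability objective* $\lozenge F$ if it visits $F$, and the *Büchi objective* $\square\lozenge F$ if it does so infinitely often. Given a colouring $S\to\mathbb N$, it fulfils the *parity objective* if the largest colour seen infinitely often is even.

We write $[n]=\{1,\dots,n\}$. A run is *simple lasso-shaped* if, after renaming states, it has the form
$$\rho=1\,2\cdots(k-1)\,(k\cdots n)^\omega\qquad(1\le k\le n).$$
These are the runs that a positional strategy can produce, as required in [4, Section 3].

**Graph games.** In a graph game, each state belongs to Player Sat or Player Unsat, and the owner of the current state picks its successor. Sat *wins* if Sat can force the resulting run to fulfil the objective. Positional strategies suffice for the objectives above.

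**Shapley values.** A *simple cooperative game* on a set $A$ of agents is a monotone function $\gamma\colon2^A\to\{0,1\}$. For $C\subseteq A\setminus\{s\}$, the pair $(C,s)$ is *switching* if $\gamma(C)=0$ and $\gamma(C\cup\{s\})=1$. The *Shapley value* of $s$ is
$$\mathit{Shap}_\gamma(s)=\sum_{(C,s)\text{ switching}}\frac{|C|!\,(|A|-|C|-1)!}{|A|!}.$$
It is zero exactly if $s$ has no switching pair, in which case $s$ is called *null*.

Equivalently, $\mathit{Shap}_\gamma(s)$ is the probability that $s$ forms a switching pair with the set of its predecessors in a uniformly random ordering of $A$. A uniform ordering induces a uniform ordering on each subset, so deleting null agents leaves the other values unchanged.

## 3 Responsibility with respect to a counterexample

We recall the definitions of [3, 4]. Let $\rho$ be a simple lasso-shaped run of $\mathcal T$ that violates the objective, with its states named $1,\dots,n$ as above.

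**Definition 3.1 (Engraving).** For $C\subseteq S$, the system $\mathcal T_C$ is obtained from $\mathcal T$ by deleting, at each state of $[n]\setminus C$, every outgoing transition except the one taken by $\rho$.

**Definition 3.2 (Responsibility values).** A coalition $C\subseteq S$ is *pessimistically winning* if Sat wins on $\mathcal T_C$ when owning exactly $C$. It is *optimistically winning* if Sat wins on $\mathcal T_C$ when owning exactly $C\cup(S\setminus[n])$. In either setting, the *responsibility value* of a state is its Shapley value in the game on $S$ that maps the winning coalitions to $1$ and all others to $0$.

Both games are monotone, because enlarging $C$ only hands states to Sat and only adds transitions at those states.

In the optimistic setting, each state of Unsat has a single successor. Thus **$C$ wins if and only if some run of $\mathcal T_C$ fulfils the objective.** As $\mathcal T_C$ depends only on $C\cap[n]$, the states outside $[n]$ are null in this setting and can be deleted from the set of agents.

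## 4 Complexity of the responsibility problems

**Definition 4.1 (Responsibility problems).** The input consists of $\mathcal T$, the objective, $\rho$ and a state $s$.

- The *positivity problem* is to decide whether the responsibility value of $s$ is positive.
- The *threshold problem* is to decide whether it exceeds a given rational number.
- The *computation problem* is to determine it. As in [4], statements about #P-completeness refer to the number of switching pairs of $s$.

**Table 1.** Bounds proved in this section. Entries in bold improve on [4].

| Objective | Optimistic positivity | Optimistic computation | Pessimistic positivity | Pessimistic computation |
|---|---|---|---|---|
| Reachability | polynomial | polynomial | NP-complete | #P-complete |
| Büchi | polynomial | **polynomial** | NP-complete | #P-complete |
| Parity | **NP-complete** | **#P-complete** | NP-complete | #P-complete |

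### 4.1 Finding the responsible states for Büchi objectives

**Theorem 4.2.** For Büchi objectives and simple lasso-shaped counterexamples, the optimistic positivity problem is decidable in polynomial time.

We show that a coalition can be evaluated by reading its members in the order $n,\dots,1$ with very little memory. This allows us to count the winning coalitions with and without $s$.

Fix the objective $\square\lozenge F$ and the optimistic setting. Two numbers summarise what a state $i\in[n]$ can achieve alone.

- $d(i)$ is the least $j\in[n]$ that is reachable from $i$ in $\mathcal T_{\{i\}}$.
- $f(i)$ is $0$ if $\{i\}$ is winning. Otherwise, it is the least $j\in[n]$ such that $\mathcal T_{\{i\}}$ has a path of positive length from $i$ to $j$ that visits $F$, or $\infty$ if there is no such $j$. Endpoints count as visited.

Graph searches compute these numbers in polynomial time. Now let $C\subseteq[n]$, and let $h_i$ be the greatest state of $[n]$ from which $i$ is reachable in $\mathcal T_C$. Two facts are immediate from the definition of engraving.

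1. In $\mathcal T_C$, each $i\in[n]$ reaches all of $i,\dots,n$ by following $\rho$.
2. Let $j\in C$. Every path of $\mathcal T_{\{j\}}$ is a path of $\mathcal T_C$. Conversely, a path of $\mathcal T_C$ that starts in $j$ and has no inner state in $C$ is a path of $\mathcal T_{\{j\}}$.

**Lemma 4.3 (Properties of an arbitrary coalition).** Let $C\subseteq[n]$.

(a) For $1\le i<n$, state $i+1$ reaches $i$ in $\mathcal T_C$ if and only if $k\le i$ or some $j\in C$ satisfies $d(j)\le i<j$.

(b) $C$ is winning if and only if $f(i)\le h_i$ for some $i\in C$.

*Proof.* (a) If $k\le i$, then $\rho$ itself leads from $i+1$ to $i$. If $j\in C$ and $d(j)\le i<j$, go from $i+1$ to $j$, then to $d(j)$, then to $i$.

Conversely, take a path from $i+1$ to $i$ and stop it at its first state in $[i]$. If no state before the end lies in $C$, the path follows $\rho$, so $k\le i$. Otherwise, let $j$ be the last such state. Then $j>i$, and Fact 2 gives $d(j)\le i$.

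(b) Let $i\in C$ and $f(i)\le h_i$. If $f(i)=0$, then $C$ wins by monotonicity. Otherwise, go from $i$ through $F$ to $f(i)$, along $\rho$ to $h_i$, and back to $i$. This loop is reachable from the initial state, so $C$ wins.

Conversely, let $\pi$ be a run of $\mathcal T_C$ that visits $F$ infinitely often. As $\pi\ne\rho$, it visits $C$. Suppose that there is a last such visit, at state $i$. Following $\rho$ to $i$ and continuing like $\pi$ after that visit shows that $\{i\}$ wins, so $f(i)=0$.

Otherwise, the visits to $C$ cut $\pi$ into finite pieces. Infinitely many pieces visit $F$, and infinitely many of those start in the same state $i\in C$. Take one of them, and let $j\in C$ be its last state. Fact 2 gives $f(i)\le j$. As $\pi$ returns to $i$ later, $j\le h_i$. ∎

**Algorithm 1.** Deciding whether $C\subseteq[n]$ is winning.

```
1  (h, ℓ) ← (n, k)
2  for i = n, n−1, …, 1:
3      if ℓ > i then h ← i
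4      if i ∈ C then
5          if f(i) ≤ h then return "winning"
6          ℓ ← min(ℓ, d(i))
7  return "losing"
```

**Proposition 4.4.** Algorithm 1 is correct.

*Proof.* By Lemma 4.3(b), it suffices to show that $h=h_i$ after line 3 of round $i$. This holds for $i=n$, since $k\le n$.

For $i<n$, round $i$ starts with $\ell=\min(\{k\}\cup\{d(j)\mid j\in C,\ j>i\})$ and, by induction, with $h=h_{i+1}$. We apply Lemma 4.3(a). If $\ell\le i$, then $i$ and $i+1$ reach each other, so $h_i=h_{i+1}$. If $\ell>i$, then $i+1$ does not reach $i$. By Fact 1 no greater state does either, so $h_i=i$. ∎

*Proof of Theorem 4.2.* States outside $[n]$ are null, so let $s\in[n]$.

Between rounds, the memory of Algorithm 1 is either a pair $(h,\ell)\in[n]^2$ or a value $\mathsf{win}$, which we let persist once line 5 has succeeded. Round $i$ updates the memory using only the bit that says whether $i\in C$.

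Form a layered graph with one copy of the $n^2+1$ memory values before each round, and one more after the last round. Give each node before round $i$ two edges, labelled $0$ and $1$, to the respective updated values. Parallel edges are kept distinct. By Proposition 4.4, the winning subsets of $[n]$ correspond bijectively to the paths from $(n,k)$ in the first layer to $\mathsf{win}$ in the last.

Count these paths layer by layer, once allowing only label $1$ in round $s$ and once allowing only label $0$. This takes $O(n^3)$ additions of $O(n)$-bit integers. By monotonicity, the difference of the two counts is the number of switching pairs $(C,s)$ with $C\subseteq[n]$. State $s$ is responsible exactly if this difference is positive. ∎

**Example 4.5.** The system of [4, Figure 2] has the counterexample $\rho=1\,2\,3\,4^\omega$ and two further states $x,y$. Its other transitions are $1\to x\to2$, $2\to y\to1$, $y\to2$ and $3\to3$, and $F=\{3,x\}$. Here $d=(1,1,3,4)$ and $f=(2,3,0,\infty)$.

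For $C=\{1,2\}$, the memory after rounds $4$, $3$ and $2$ is $(4,4)$, $(3,4)$ and $(2,1)$. Round $1$ keeps $h=2$ and finds $f(1)\le h$, so $C$ wins.

### 4.2 Computing exact values

A system can have exponentially many minimal winning coalitions, and [4] therefore obtains only a #P bound for the computation problem. Path counting is not affected by their number.

**Corollary 4.6.** For Büchi and reachability objectives and simple lasso-shaped counterexamples, the optimistic computation and threshold problems are solvable in polynomial time.

*Proof.* For Büchi objectives and $s\in[n]$, count the paths above separately for each number $r$ of edges labelled $1$ outside round $s$. This takes $O(n^4)$ additions. The difference $w_r$ of the two counts for $r$ is the number of switching pairs $(C,s)$ with $C\subseteq[n]$ and $|C|=r$. Hence the responsibility value of $s$ is
$$\sum_{r=0}^{n-1}\frac{r!\,(n-r-1)!}{n!}\,w_r,$$
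and $s$ has $2^{|S|-n}\sum_r w_r$ switching pairs in the game on $S$.

For $\lozenge F$, the run $\rho$ avoids $F$. Replace the outgoing transitions of each state in $F$ by a self-loop and use the objective $\square\lozenge F$. This preserves $\rho$ and the winning coalitions. ∎

### 4.3 The hard cases

For the remaining entries of Table 1 we use two published results. Counting the satisfying assignments of a 3-CNF formula is #P-complete [12], and deciding the winner of a parity game is in $\mathrm{UP}\cap\mathrm{coUP}$ [8]. Hardness for #P is meant under polynomial-time Turing reductions.

**Proposition 4.7.** Consider the pessimistic setting with reachability, Büchi or parity objectives, or the optimistic setting with parity objectives. In each case, the positivity problem is NP-complete and the computation problem is #P-complete. The threshold problem is NP-hard and in PSPACE.

*Proof.* The upper bounds follow as in [4]. Guess $C$ and verify that $C$ loses and $C\cup\{s\}$ wins. By [8], this can be done with exactly one accepting computation per switching pair. Enumerating all $C$ computes the value in polynomial space. Threshold $0$ gives the positivity problem.

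For hardness, let $\varphi$ be a 3-CNF formula in which every variable occurs. Build a directed acyclic graph with the following disjoint layers, in this order:

- a layer $\{a\}$;
- a layer $\{x,\neg x\}$ for each variable $x$;
- a layer $\{s\}$;
- for each clause, a layer of *local assignments*, namely the at most seven assignments to its variables that satisfy it.

Let $V$ be the union of the layers. Add all edges from each layer to the next, and from the last layer to a new vertex $g$. Also add a *shortcut* from each literal to every local assignment that makes it false. Say that $C\subseteq V$ *connects* if there is a path from $a$ to $g$ whose vertices, except for $g$, lie in $C$.

A path from $a$ to $g$ either passes through $s$ and meets every layer, or avoids $s$ and uses a shortcut. So $(C,s)$ is switching for connectivity exactly if $C\subseteq V\setminus\{s\}$ meets every layer other than $\{s\}$ and does not contain both ends of any shortcut.

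Such a set $C$ contains exactly one literal of each variable, because one of its local assignments falsifies the other. Its local assignments are then the restrictions of the assignment given by these literals. Conversely, each satisfying assignment yields such a set. The switching pairs of $s$ thus correspond bijectively to the satisfying assignments of $\varphi$.

It remains to build systems with initial state $a$ in which $C$ wins exactly if $C\cap V$ connects. Each state outside $V$ then merely doubles the number of switching pairs.

*Pessimistic setting.* Add a state $z$, self-loops at $g$ and $z$, and a transition from every state of $V$ to $z$. Take $\rho=az^\omega$ and the objective $\lozenge\{g\}$. Here this objective coincides with $\square\lozenge\{g\}$ and is therefore also a parity objective. Unsat can move to $z$ from every state of $V\setminus C$, so Sat wins exactly if $C\cap V$ connects.

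*Optimistic setting.* Write $V=\{v_1,\dots,v_m\}$ with $v_1=a$. Add new states $z_1,\dots,z_m$, the transitions of $\rho=(v_1z_1\cdots v_mz_m)^\omega$, and the transition $g\to a$. Give the $z_i$ colour $1$ and all other states colour $0$. A run of $\mathcal T_C$ that fulfils the objective eventually avoids all $z_i$, and hence also $V\setminus C$. By acyclicity it then takes $g\to a$ infinitely often, so $C\cap V$ connects. Conversely, repeating a connecting path fulfils the objective. ∎

## 5 Responsible states from a partition

The refinement algorithm of [4] groups states into blocks. For a simple cooperative game $\gamma$ on $S$ and a partition $\mathfrak S$ of $S$, the *block game* is given by $\gamma^{\mathfrak S}(\mathcal C)=\gamma(\bigcup\mathcal C)$ for $\mathcal C\subseteq\mathfrak S$.

Theorem 5.3 of [4] states that, once all non-null blocks are singletons, a state has positive responsibility exactly if its block does. A direct argument shows that even the values agree.

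**Theorem 5.1.** If every non-null block of $\gamma^{\mathfrak S}$ is a singleton, then each state has the same Shapley value in $\gamma$ as its block has in $\gamma^{\mathfrak S}$.

*Proof.* Let $R$ be the union of the non-null blocks, and let $C\subseteq S$. The set $C\cap R$ is a union of singleton blocks, and adding the null blocks to it one at a time does not change its payoff. By monotonicity,
$$\gamma(C\cap R)\le\gamma(C)\le\gamma\big((C\cap R)\cup(S\setminus R)\big)=\gamma(C\cap R).$$
So the states outside $R$ are null, as are their blocks. Deleting these null agents turns both games into the restriction of $\gamma$ to $R$. ∎

The algorithm splits blocks until the hypothesis of Theorem 5.1 holds, which takes at most $|S|-1$ splits. Its correctness follows in both the optimistic and the pessimistic setting.

## 6 Conclusion

For a Büchi objective and a simple lasso-shaped counterexample, two remembered states suffice to evaluate any coalition in the optimistic setting. This gives a short proof that the responsible states can be found in polynomial time, and the same count gives their exact values. Unless $\mathrm P=\mathrm{NP}$, neither result extends to parity objectives, even with two colours.
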